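# A Short Convergence Proof for Factored DRO in Finite Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored DRO [Mu et al., 2022] evaluates and learns contextual bandit policies under separate Kullback–Leibler (KL) shifts in contexts and rewards. Its convergence guarantee assumes finitely many context-action pairs, each of positive probability, bounded rewards, and a positive lower bound on the optimal reward dual variables. We give a short, elementary proof of that guarantee under the same assumptions. A coupling handles the reward step using a single value of the dual variable. Convexity handles the context step for all policies at once. The only concentration results we import are two binomial tail bounds. The resulting bound implies the original one, holds at every sample size, and has no $\log n$ factor.

## 1 Introduction

A policy learned from logged data may face both a new population and new responses to its actions. Mu et al. [2022] guard against each change with its own distributionally robust optimization (DRO) problem. Their main guarantee is that the estimated robust value converges, for policy evaluation (their Theorem 2) and for policy learning (their Theorem 3).

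Their proof approximates the reward dual objective over an entire interval of dual variables. It bounds that interval, computes a Lipschitz constant on it, and invokes a uniform convergence theorem of Shalev-Shwartz et al. [2009]. It then bounds an empirical exponential moment from below in order to take logarithms, and compares the two optimizers.

Under the same assumptions (Section 3), we replace this chain by two deterministic observations.

- **Rewards.** Couple the true and empirical rewards. The true worst-case weights then bound the empirical robust reward from above, and the true dual optimizer bounds it from below. The empirical optimizer never appears.
- **Contexts.** If two distributions agree up to relative error $\eta$, each is a mixture that gives the other weight $1-\eta$. By convexity, their robust values differ by at most $\eta$ times the reward range.

We also prove the duality formula, so no lemma of the original paper is assumed.

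## 2 Related Work

**Robust contextual bandits.** Si et al. [2020] and Kallus et al. [2022] place one KL ball around the joint distribution. Wang et al. [2025] treat reward shift alone, with a different estimator. Shen et al. [2024] and Luong et al. [2026] study factored objectives with optimal transport balls, and split the error into reward and context terms as we do. These results concern other objectives. We know of no later proof of the theorems of Mu et al. [2022].

**Stability of risk measures.** Up to sign, the KL-robust mean is the entropic value-at-risk [Ahmadi-Javid, 2012], and its dual form is standard [Hu and Hong, 2013]. Comparing risk measures through a coupling is an established idea [Pichler, 2013]. Prashanth and Bhat [2022] derive concentration bounds from Wasserstein continuity, and Si et al. [2020] compare KL-robust values through quantiles. Our Lemma 3 follows this line. Its useful feature is that a hypothesis on only one of the two distributions gives both inequalities.

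**KL-robust reinforcement learning.** Some analyses confine the empirical dual optimizer to an interval once the sample is large enough [Panaganti and Kalathil, 2022, Xu et al., 2023]. Others use relative errors of probabilities on a finite space [Shi and Chi, 2022], which can give bounds free of the radius [Wang et al., 2023, Li et al., 2025]. Lemma 4 is a short route to a bound of the latter kind. A related mixture argument appears for two-point distributions in a lower bound of Li [2026, Theorem 3.2].

## 3 Setting and Estimator

We observe i.i.d. triples $(X_i,A_i,R_i)$, $i=1,\dots,n$. Write $P_0$ for the context distribution, $p_0(x,a)$ for the probability of the pair $(x,a)$, and $P_{xa}$ for its reward distribution.

**Assumption 1 (Finite, covered and bounded).** The number of pairs $S=|\mathcal X||\mathcal A|$ is finite, $\underline p=\min_{x,a}p_0(x,a)>0$, and rewards lie in $[0,M]$.

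Rewards need not be discrete. Given radii $\delta_c>0$ and $\delta_x\ge0$, the robust value $V(\pi)$ of a policy $\pi$ is defined by

$$Q_{x,a}=\inf_{D_{kl}(P\|P_{xa})\le\delta_c}\mathbb E_P[R],\qquad f_\pi(x)=\sum_a\pi(a|x)Q_{x,a},\qquad V(\pi)=\inf_{D_{kl}(P\|P_0)\le\delta_x}\mathbb E_P[f_\pi(X)].$$

For a bounded random variable $Z$ and a radius $r\ge 0$, define the dual objective and its value:

$$g_Z(\alpha)=-\alpha\log\mathbb E\,e^{-Z/\alpha}-\alpha r,\qquad \rho_r(Z)=\sup_{\alpha>0}g_Z(\alpha).\tag{1}$$

Both depend only on the distribution of $Z$.

**Assumption 2 (Positive reward dual variables).** There is $\underline\alpha>0$ such that, for every pair $(x,a)$, the dual objective of $R_{xa}\sim P_{xa}$ with $r=\delta_c$ attains its supremum at some $\alpha_{xa}\ge\underline\alpha$.

Our $M$, $\underline p$ and $\underline\alpha$ are the $R_{max}$, $\underline p_0(x,a)$ and $\underline\alpha_c$ of Mu et al. [2022]. We assume nothing about empirical dual variables or context dual variables.

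The estimator is the binning version of their Algorithm 1. With the data held fixed, it has two steps.

1. **Reward step.** Let $\hat R_{xa}$ be a uniform draw from the $m_{xa}$ rewards observed at $(x,a)$. Set $\hat Q_{x,a}=\rho_{\delta_c}(\hat R_{xa})$. For an empty bin, use any value in $[0,M]$.
2. **Context step.** Let $\hat X$ be a uniform draw from $X_1,\dots,X_n$. Set $\hat f_\pi(x)=\sum_a\pi(a|x)\hat Q_{x,a}$ and $\hat V(\pi)=\rho_{\delta_x}(\hat f_\pi(\hat X))$.

## 4 Guarantees

We number the theorems as in Mu et al. [2022]. All proofs are in Appendix A.

**Theorem 1 (Dual form).** *Under Assumption 1, $Q_{x,a}=\rho_{\delta_c}(R_{xa})$ and $V(\pi)=\rho_{\delta_x}(f_\pi(X))$, where $R_{xa}\sim P_{xa}$ and $X\sim P_0$.*

The next two results use our constant $K$ and the original constant $c$:

$$K=M\left(1+e^{M/\underline\alpha}\right),\qquad c=\frac{32M^3e^{M/\underline\alpha}}{\delta_c^2\,\underline\alpha^2\,\underline p}.$$

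**Theorem 2 (Policy evaluation).** *Under Assumptions 1 and 2, let $\Delta=\sup_\pi|\hat V(\pi)-V(\pi)|$, where the supremum is over all policies. For every $n\ge1$ and $\epsilon>0$,*

$$\mathbb P(\Delta>\epsilon)\le5S\exp\left(-\frac{n\underline p\,\epsilon^2}{3K^2}\right).\tag{2}$$

*In particular, for $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta\le K\sqrt{\frac{3\log(5S/\delta)}{n\underline p}}\le c\sqrt{\frac{\log(n)\log(2S/\delta)}{n}}.\tag{3}$$

**Theorem 3 (Policy learning).** *Under Assumptions 1 and 2, let $\Pi$ be any nonempty policy class, $V^*=\sup_\Pi V$ and $\hat V^*=\sup_\Pi\hat V$. Let $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the bounds in (3) hold for $|\hat V^*-V^*|$. If $\hat\pi$ maximizes $\hat V$ over $\Pi$, then for every $\epsilon>0$,*

$$\mathbb P\big(V(\hat\pi)<V^*-\epsilon\big)\le5S\exp\left(-\frac{n\underline p\,\epsilon^2}{12K^2}\right)\le5S\exp\left(-\frac{n\epsilon^2}{c^2\log n}\right).\tag{4}$$

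The rightmost bounds are those of Equations (8)–(10) of Mu et al. [2022], with explicit constants in place of $\mathcal O(\cdot)$. Their condition $n\ge2\log(2S/\delta)/\underline p^2$ forces $n\ge2$, so their statements are covered in full.

## 5 Discussion

**Two further steps covered by the proof.** Equation (48) of Mu et al. [2022] applies a uniform bound at the empirical dual optimizer, which must therefore be shown or assumed to lie in the chosen interval. Lemma 3 removes that requirement. Also, their Equations (56)–(57) use the same context expectation in the true and estimated objectives, whereas their algorithm averages over the sampled contexts. Lemma 4 accounts for this sampling error. If $\hat V$ is instead defined with the true context distribution, our proof applies with Lemma 4 omitted.

**Scope.** Like the original theorems, ours concern binning and exact optimization, and say nothing about function approximation. Some condition on the reward distributions is needed for the $n^{-1/2}$ rate. Over all distributions on $[0,M]$, estimating a KL-robust mean to accuracy $\epsilon$ requires a sample size exponential in $1/\epsilon$ [Li, 2026, Theorem 3.1].

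## A Proofs

Directly from (1), $\rho_r$ is monotone, $\rho_r(0)=0$, and $\rho_r(Z+t)=\rho_r(Z)+t$ for constant $t$. Hence

$$0\le Z\le M\ \Rightarrow\ 0\le\rho_r(Z)\le M,\qquad |Y-Z|\le t\ \Rightarrow\ |\rho_r(Y)-\rho_r(Z)|\le t.\tag{5}$$

### A.1 Tools From Prior Work

We import the following tail bounds.

**Lemma 1 (Binomial tails; Hoeffding [1963], Mitzenmacher and Upfal [2005, Corollary 4.6]).** *If $B\sim\mathrm{Binomial}(m,q)$ with $m\ge1$, then for $s\ge0$ and $0<\eta<1$,*

$$\mathbb P(|B/m-q|>s)\le2e^{-2ms^2},\qquad\mathbb P(|B/m-q|>\eta q)\le2e^{-mq\eta^2/3}.$$

The next lemma is the classical Gibbs variational inequality, together with the derivative of (1).

**Lemma 2 (Reweighting).** *Let $Z$ be bounded. Call a random variable $w\ge0$ on the same probability space* feasible *if $\mathbb Ew=1$ and $\mathbb E[w\log w]\le r$. It need not be a function of $Z$. Every feasible $w$ satisfies*

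$$\rho_r(Z)\le\mathbb E[wZ].\tag{6}$$

*Moreover, for $w_\alpha=e^{-Z/\alpha}/\mathbb Ee^{-Z/\alpha}$,*

$$g_Z'(\alpha)=\mathbb E[w_\alpha\log w_\alpha]-r=\frac{g_Z(\alpha)-\mathbb E[w_\alpha Z]}{\alpha}.\tag{7}$$

*Proof.* Jensen's inequality for the probability measure with density $w$ gives

$$\log\mathbb Ee^{-Z/\alpha}\ge\log\mathbb E\left[w\,\frac{e^{-Z/\alpha}}{w};\,w>0\right]\ge-\frac{\mathbb E[wZ]}{\alpha}-r.$$

This says $g_Z(\alpha)\le\mathbb E[wZ]$ for every $\alpha>0$, which is (6). All three expressions in (7) equal $-\log\mathbb Ee^{-Z/\alpha}-\mathbb E[w_\alpha Z]/\alpha-r$. □

### A.2 Proof of Theorem 1

The distributions in a KL ball are exactly those with a feasible density with respect to its center. By (6), it suffices to show that $\inf_{w\text{ feasible}}\mathbb E[wZ]\le\rho_r(Z)$. If $r=0$, take $w=1$ and note that $g_Z(\alpha)\to\mathbb EZ$ as $\alpha\to\infty$.

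Let $r>0$. If $g_Z'(\alpha)=0$ for some $\alpha$, then (7) shows that $w_\alpha$ is feasible and $\mathbb E[w_\alpha Z]=g_Z(\alpha)\le\rho_r(Z)$. Otherwise $g_Z'$ is negative everywhere, since it is continuous and tends to $-r$ as $\alpha\to\infty$. Then every $w_\alpha$ is feasible. Since $\mathbb E[w_\alpha\log w_\alpha]\ge0$, (7) gives $\mathbb E[w_\alpha Z]\le\rho_r(Z)+\alpha r$. Let $\alpha\to0$. □

### A.3 Stability of the Two DRO Steps

We first treat the reward step and then the context step. Neither lemma involves sampling.

**Lemma 3 (Reward step).** *Let $Z$ and $Y$ take values in $[0,M]$, with distribution functions $F$ and $G$. If $g_Z$ attains its supremum at $\alpha>0$, then*

$$|\rho_r(Y)-\rho_r(Z)|\le e^{M/\alpha}\int_0^M|G(t)-F(t)|\,dt.$$

*Proof.* We may take $Z=F^{-1}(U)$ and $Y=G^{-1}(U)$, where the inverses are quantile functions and $U$ is uniform on $(0,1)$. Exactly one of $Y$ and $Z$ is at most $t$ with probability $|G(t)-F(t)|$. The integral in the statement therefore equals $\mathbb E|Y-Z|$.

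Since $g_Z'(\alpha)=0$, (7) shows that $w=e^{-Z/\alpha}/\mathbb Ee^{-Z/\alpha}$ is feasible and that $\mathbb E[wZ]=\rho_r(Z)$. Also $w\le e^{M/\alpha}$. Applying (6) to $Y$ with this same $w$ gives

$$\rho_r(Y)-\rho_r(Z)\le\mathbb E[w(Y-Z)]\le e^{M/\alpha}\,\mathbb E|Y-Z|.$$

For the other direction, use $\rho_r(Y)\ge g_Y(\alpha)$ and $\log u\le u-1$:

$$\rho_r(Z)-\rho_r(Y)\le\alpha\log\frac{\mathbb Ee^{-Y/\alpha}}{\mathbb Ee^{-Z/\alpha}}\le\frac{\mathbb E\left[\alpha e^{-Y/\alpha}-\alpha e^{-Z/\alpha}\right]}{\mathbb Ee^{-Z/\alpha}}\le e^{M/\alpha}\,\mathbb E|Y-Z|.$$

The last step holds because $z\mapsto\alpha e^{-z/\alpha}$ is 1-Lipschitz on $[0,M]$. □

**Lemma 4 (Context step).** *Let $X\sim P$ and $\hat X\sim\hat P$ on $\mathcal X$. Suppose that $0<\eta<1$ and $|\hat P(x)-P(x)|\le\eta P(x)$ for all $x$. Then every $f:\mathcal X\to[0,M]$ satisfies*

$$|\rho_r(f(\hat X))-\rho_r(f(X))|\le M\eta.$$

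*Proof.* Since $\hat P\ge(1-\eta)P$, we can write $\hat P=(1-\eta)P+\eta N$ for a distribution $N$. For each $\alpha>0$, the function $h(\mu)=-\alpha\log\mathbb E_\mu e^{-f/\alpha}$ is convex in the distribution $\mu$ and takes values in $[0,M]$. Thus

$$h(\hat P)\le(1-\eta)h(P)+\eta h(N)\le h(P)+M\eta.$$

Subtract $\alpha r$ and take the supremum over $\alpha$. The reverse inequality follows in the same way, because $P\ge\hat P/(1+\eta)\ge(1-\eta)\hat P$. □

### A.4 Convergence for Evaluation and Learning

It remains to bound the two sampling errors that enter these lemmas. Let $F_{xa}$ and $\hat F_{xa}$ be the distribution functions of $R_{xa}$ and $\hat R_{xa}$. The exponential moment calculation below is familiar from PAC-Bayes proofs [McAllester, 2003].

**Lemma 5 (One bin).** *Under Assumption 1, fix $(x,a)$ and $0<\eta\le1/2$. With probability at least $1-5e^{-n\underline p\eta^2/3}$,*

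$$\left|\frac{m_{xa}}n-p_0(x,a)\right|\le\eta\,p_0(x,a)\qquad\text{and}\qquad\int_0^M|\hat F_{xa}(t)-F_{xa}(t)|\,dt\le M\eta.\tag{8}$$

*Proof.* By Lemma 1, the first inequality fails with probability at most $2e^{-n\underline p\eta^2/3}$. Condition on any values of $(X_i,A_i)_{i\le n}$ for which it holds. The bin then contains $m\ge n\underline p/2$ independent draws from $P_{xa}$.

Put $D_t=|\hat F_{xa}(t)-F_{xa}(t)|$. Lemma 1 gives $\mathbb P(e^{mD_t^2}>u)\le2u^{-2}$ for $u\ge1$, so $\mathbb Ee^{mD_t^2}\le1+\int_1^\infty2u^{-2}\,du=3$. Let $D=\frac1M\int_0^MD_t\,dt$. By Markov's inequality and convexity of $s\mapsto e^{ms^2}$,

$$\mathbb P(D>\eta)\le e^{-m\eta^2}\,\mathbb Ee^{mD^2}\le\frac{e^{-m\eta^2}}M\int_0^M\mathbb Ee^{mD_t^2}\,dt\le3e^{-n\underline p\eta^2/2}.$$

Adding the two failure probabilities proves the lemma. □

**Proof of Theorem 2.** Set $\eta=\epsilon/K$. By (5), $\Delta\le M\le K/2$, so we may assume $\eta\le1/2$. By a union bound, (8) holds for all pairs except with probability at most $5Se^{-n\underline p\eta^2/3}$. Work on that event.

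Lemma 3 and Assumption 2 give $|\hat Q_{x,a}-Q_{x,a}|\le Me^{M/\underline\alpha}\eta$ for every pair. Averaging over actions gives the same bound on $|\hat f_\pi-f_\pi|$ for every $\pi$. Summing the first inequality of (8) over $a$ gives the hypothesis of Lemma 4. By Theorem 1, (5) and Lemma 4, every policy therefore satisfies

$$\begin{aligned}|\hat V(\pi)-V(\pi)|&\le\big|\rho_{\delta_x}(\hat f_\pi(\hat X))-\rho_{\delta_x}(f_\pi(\hat X))\big|+\big|\rho_{\delta_x}(f_\pi(\hat X))-\rho_{\delta_x}(f_\pi(X))\big|\\&\le Me^{M/\underline\alpha}\eta+M\eta=\epsilon.\end{aligned}$$

This proves (2). Setting its right side equal to $\delta$ gives the first inequality in (3).

To compare constants, evaluate (1) at $\alpha_{xa}$ to get $0\le Q_{x,a}\le M-\alpha_{xa}\delta_c$. Hence $\underline\alpha\delta_c\le M$, and

$$c\ge\frac{32Me^{M/\underline\alpha}}{\underline p}\ge\frac{16K}{\sqrt{\underline p}}.\tag{9}$$

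The second inequality in (3) follows, since $\log(5S/\delta)\le3\log(2S/\delta)$ and $3/16\le\sqrt{\log n}$ for $n\ge2$. □

**Proof of Theorem 3.** Taking suprema over $\Pi$ gives $|\hat V^*-V^*|\le\Delta$, so (3) applies. Also,

$$V(\hat\pi)\ge\hat V^*-\Delta\ge V^*-2\Delta.$$

Applying (2) at $\epsilon/2$ gives the first inequality in (4). The second holds because (9) gives $12K^2/\underline p\le\frac{3}{64}c^2\le c^2\log n$. □
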